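# THE PROBE COST OF BEATING GREEDY IN COLLECTIVE QUERY COVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In collective retrieval, $K$ corpus items must jointly cover the $M$ word vectors of a query. The DISCo index of Nair et al. obtains essentially a $1-1/e$ fraction of the optimal coverage by editing the query and probing the index $K$ times. We ask how many more probes a better guarantee costs. Probing every sub-query of $O(M/K)$ words gives near-optimal coverage with $K^{O(M/K)}$ probes, whatever the corpus size. We show that this enumeration is essentially unavoidable. Exceeding the greedy guarantee by any constant, at any rank, takes $K^{\Omega(M/K)}$ probes, however the query is edited and even in dimension three. For ratio $1-\varepsilon$, the cost is $(\varepsilon K)^{\Theta(M/(\varepsilon K))}$. Our main technical result is that replacing the index by an arbitrary per-item scorer saves at most a factor $O(\log\log K)$ in the exponent. This follows from a communication lower bound for maximum coverage, which raises the known $2^{\Omega(M/K)}$ to $K^{\Omega(M/(K\log\log K))}$.

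## 1 INTRODUCTION

Multi-hop question answering, table QA and text-to-SQL need several corpus items that answer a query together. An index, however, scores one item at a time. Nair et al. (2026) reconcile the two in DISCo. They append to each query vector the coverage it has already received, so that one index probe finds the item with the largest marginal gain. After $K$ probes, the greedy guarantee of $1-1/e$ applies.

The same index accepts many other edits. One can drop words, reweight them, change their thresholds or add new vectors, and then select the best subset of everything retrieved. To see what such a strategy must overcome, take a query that lists many three-word names, and two kinds of passages.

**Gold:** *Claude Elwood Shannon* met *Alan Mathison Turing* in 1943.

**Decoy:** *Claude Shannon*, *Alan Turing* and *von Neumann* founded the field.

Each passage matches six query words. Gold passages can tile the query. Decoys cannot, because any two-word fragments of the same name overlap. Yet a score that adds up word matches has trouble preferring the gold passage, unless the probe has guessed which names occur together.

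**Why the load matters** The NP-hardness of coverage (Feige, 1998) does not say how many probes are needed. The query is short and the corpus is huge, so we may be willing to spend heavily on selection once the right items are in hand. The relevant parameter is the *load* $b=M/K$, the number of query words per selected item. Earlier lower bounds grow like $2^{\Omega(b)}$, whereas guessing the words served by each item costs $K^{O(b)}$. At load $\log K$, this is the difference between polynomial and superpolynomial cost.

**Our contributions** We close this gap for DISCo's index, and nearly close it for every index that ranks items individually.

— *A tight bound for query editing:* Beating the greedy guarantee by a constant takes $K^{\Theta(b)}$ probes of the lifted index (Proposition 1 and Theorem 3). Polynomially many probes suffice exactly when the load is bounded.

— *A nearly tight bound for any scorer:* With arbitrary scoring functions, such as cross-encoders, $K^{\Omega(b/\log\log K)}$ probes remain necessary (Theorem 5). The bound also applies to unrestricted communication among a constant number of corpus shards.

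— *The trade-off with accuracy:* We determine how the exponent depends on the target ratio $1-\varepsilon$ (Theorem 6).

All bounds are unconditional, and allow randomization, adaptivity and unlimited computation between probes.

## 2 PRELIMINARIES

**Notation** Write $[n]=\{1,\dots,n\}$ and $[a]_+=\max\{a,0\}$. A query $Q$ consists of $M$ unit vectors in $\mathbb R^d$, called atoms. A corpus item $c$ is a finite set $X_c$ of unit vectors. The coverage of a set $S$ of items is

$$F(S,Q)=\sum_{\boldsymbol q\in Q}\ \max_{c\in S}\ \max_{\boldsymbol x\in X_c}[\boldsymbol q^\top\boldsymbol x]_+,\qquad \mathrm{OPT}=\max_{|S|\le K}F(S,Q), \tag{1}$$

with $F(\emptyset,Q)=0$. This is the objective of Nair et al. whenever best matches are nonnegative, as they are in all our hard instances.

**Index probes** A probe specifies a score. The index returns the identifier and vectors of a highest-scoring item, breaking ties by identifier. A *lifted probe* is any finite bag $B$ of pairs $(\boldsymbol p,\theta)\in\mathbb R^d\times\mathbb R$, with score

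$$\mathrm{score}_B(c)=\sum_{(\boldsymbol p,\theta)\in B}\ \max_{\boldsymbol x\in X_c}[\boldsymbol p^\top\boldsymbol x-\theta]_+. \tag{2}$$

DISCo uses the pairs $(\boldsymbol q,F(S,\{\boldsymbol q\}))$ for $\boldsymbol q\in Q$. We allow every bag and assume that the search is exact. An *arbitrary probe* may use any function of an item's identifier and vectors as its score.

An algorithm knows $Q$ and $K$, sees the corpus only through probes, and outputs a set of retrieved items. Its cost is its worst-case number of probes.

**Beating greedy** After $j$ steps, greedy covers at least $(1-e^{-j/K})\,\mathrm{OPT}$ (Nemhauser et al., 1978). Fix a constant $\tau\in(0,1/e)$. An algorithm *beats greedy by $\tau$* if, on every instance and with probability at least $2/3$, its output satisfies

$$F(S,Q)\ge\big(1-e^{-|S|/K}+\tau\big)\,\mathrm{OPT}. \tag{3}$$

The algorithm may choose $|S|$. A lower bound for (3) therefore covers ratio $1-1/e+\tau$ at rank $K$, as well as improvements at smaller or inflated ranks.

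**Overview of our approach** We work with families of subsets of $[M]$ and a public target $V$. A family is *rich* if some $K$ of its sets cover at least $V$ atoms. It is *flat* if every subfamily $S$ covers fewer than $(1-e^{-|S|/K}+\tau)V$ atoms. Once families are embedded as corpora, an algorithm that beats greedy distinguishes the two cases, by checking whether its output violates flatness. We construct rich and flat families that are hard to distinguish.

## 3 PROPOSED APPROACH

We first give the enumeration baseline and review earlier work. We then treat lifted probes and arbitrary probes in turn. Complete proofs are in Appendix B.

### 3.1 NEAR-OPTIMAL COVERAGE BY ENUMERATION

---
**Algorithm 1** Sub-query enumeration.

1: $s\leftarrow\lceil M/(\varepsilon K)\rceil$
2: **for** each $T\subseteq Q$ with $1\le|T|\le s$ **do**
3: &emsp; probe with $\{(\boldsymbol q,0):\boldsymbol q\in T\}$, and record the item $c_T$ and its score
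4: choose at most $K$ disjoint sets $T$ with the largest total recorded score
5: **return** their items $c_T$

---

**Proposition 1.** *For $1/K\le\varepsilon<1$, Algorithm 1 makes at most $(e\varepsilon K)^{\lceil M/(\varepsilon K)\rceil}$ non-adaptive lifted probes. It returns at most $K$ items with coverage at least $(1-\varepsilon)\mathrm{OPT}$.*

### 3.2 BRIEF DISCUSSION OF RELATED WORK

**Lower bounds for approximate coverage** A threshold probe is a demand query in the language of combinatorial auctions. Exponential communication bounds from random partitions go back to Nisan (2002), and Dobzinski et al. (2010) proved one at ratio $1-1/e$. The closest result to ours is by McGregor and Vu (2017). For $N$ sets, they show that beating the greedy ratio takes $\Omega(N/K^2)$ space in a constant number of passes, provided $M=\Omega(K\log N)$. In our parameters, this is $2^{\Omega(b)}/K^2$, and we know of no stronger dependence on the load.

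Random partitions naturally stop at this scale. Among $2^{Cb}$ random sets of size $b$, with $C$ large, one is likely to fit inside any given constant fraction of the query. Greedy then covers almost everything.

**Exact and structured coverage** For exact solutions with sets of size $b$, bounds near $K^b$ are known for set-packing kernels (Dell and Marx, 2012) and streaming coverage (McGregor et al., 2021). They give no constant approximation gap. Bhore et al. (2026) beat $1-1/e$ on geometric set systems that are given explicitly.

**Tools we borrow** The cells in Section 3.3 are the integrality gap example of Ageev and Sviridenko (2004). Section 3.4 combines four known ideas:

- the Ruzsa–Szemerédi construction of Fischer et al. (2002), which Goel et al. (2012) used for one-way communication bounds;
- the partition gadget of Feige (1998), placed on a noise graph in the spirit of Khot and Vishnoi (2015);
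- the correlation argument behind statistical query bounds (Feldman et al., 2017);
- sparsification of hard instances by sampling (Trevisan, 2001).

What is new is their use to build far more items than the short query seems able to support, while keeping the full $1-1/e$ gap under unrestricted interaction.

### 3.3 LOWER BOUND FOR THE LIFTED INDEX

**From vectors to sets** A probe may contain vectors unrelated to the query. The following embedding limits what they can reveal.

**Proposition 2.** *Given weights $\omega_1,\dots,\omega_M>0$, there are $\kappa>0$, a query $\{\boldsymbol q_1,\dots,\boldsymbol q_M\}\subset\mathbb R^3$, and an item $X_A$ for each $A\subseteq[M]$, such that*

$$\max_{\boldsymbol x\in X_A}\boldsymbol q_j^\top\boldsymbol x=\kappa\,\omega_j\,\mathbf 1[j\in A].$$

*Moreover, the score of $X_A$ under any lifted probe is an affine function of the indicator vector of $A$.*

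We identify set families with corpora through this embedding. All weights equal one until Section 4.

**Cells and stripes** Fix a large integer $k$, depending only on $\tau$. A *cell* has one atom for each $k$-subset of $[k^2]$. For $a\in[k^2]$, the *stripe* $a$ consists of the subsets that contain $a$. Cells play the role of names in our example, and stripes the role of fragments. Put

$$p=\Big\lfloor \frac{M}{kK\binom{k^2}{k}}\Big\rfloor,\qquad g=kp.$$

The query contains $gK$ disjoint cells, with $V$ atoms in total. Leftover atoms belong to no item.

A *decoy* is any subset of a union of $p$ cells and $kg$ stripes. Both corpora contain all decoys, followed by $K$ further items. In the flat corpus, these items are empty sets. In the rich corpus, we partition the cells uniformly at random into $K$ groups of size $g$, and the union of each group is a *gold* item.

**Theorem 3.** *For every $\tau\in(0,1/e)$ there are $c,C>0$ with the following property. If $K\ge C$ and $M\ge CK$, then distinguishing rich from flat corpora with probability $2/3$ requires at least $K^{cM/K}$ lifted probes. Hence so does beating greedy by $\tau$, even for $d=3$.*

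**Proof sketch** Order the cells by the weight a probe gives them. A decoy can take the first $p$ cells and the best stripe from each of the next $kg$. A gold item scores higher only if it contains more than $p$ of these cells, which happens with probability $K^{-\Omega(p)}$.

### 3.4 LOWER BOUND FOR EVERY PER-ITEM INDEX

An arbitrary probe defeats the last construction at once, by rewarding complete cells. We now need decoys that look exactly like gold items. We build many nearly complete solutions, whose items complement one another only when they come from the same solution.

**Hidden shifts** The basic ingredient is a large family of labelings of a group. Each labeling changes along its own shift, but is stable under a common noise. A function smoothed by that noise can respond to only a few of the shifts.

**Lemma 4.** *For every integer $m\ge2$ and every $\delta\in(0,1)$, there are $D\ge 1$ and $c_0>0$ such that the following holds for all sufficiently large $Z$. There are an abelian group $G$ with $(1-\delta)Z\le|G|\le Z$, a symmetric distribution $\mu$ on $G$, and $t\ge Z^{c_0/\ln\ln Z}$ pairs of shifts $v_i\in G$ and labelings $f_i:G\to\mathbb Z_m$. Writing $\bar h(z)=\mathbb E_{\eta\sim\mu}h(z+\eta)$, they satisfy:*

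1. *$f_i(z+v_i)=f_i(z)+1$ for all $i$ and $z$.*
2. *$\Pr[f_i(z+\eta)\ne f_i(z)]\le\delta$ for each $i$, where $z$ is uniform and $\eta\sim\mu$.*
3. *For every $h:G\to[0,1]$, $z\in G$ and $0\le j<m$, at most $D$ indices $i$ have $|\bar h(z+jv_i)-\bar h(z)|>\delta$.*

**The construction** Fix a large integer $k$, and set

$$m=k^5,\qquad \delta=k^{-3},\qquad R=\lceil m^2D/\delta^2\rceil.$$

Apply Lemma 4 with $Z=K/R$. Put $K_0=R|G|$, so that $(1-\delta)K\le K_0\le K$.

— *Pieces:* A *hub* is a triple $(r,j,z)\in[R]\times\{0,\dots,m-1\}\times G$. A *piece* is a hub together with a label in $\mathbb Z_m$. There are $mK_0$ hubs and $m^2K_0$ pieces.

— *Random atoms:* Draw $y\in G$ uniformly. For $s\in[k]$, draw a hub $u_s=(r_s,j_s,y+\eta_s)$, with $r_s,j_s$ uniform and $\eta_s\sim\mu$. Finally, draw a uniform function $\phi:\mathbb Z_m\to[k]$. All these choices are independent. The resulting atom belongs to the pieces $(u_{\phi(\sigma)},\sigma)$ for $\sigma\in\mathbb Z_m$.

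— *Blocks:* A *block* is a fixed list of $M_0=k^2m^2K_0$ such atoms. We choose it so that, for every set of pieces, the fraction of the block covered is within $1/k$ of the probability of covering a random atom. The query contains $g=\lfloor M/M_0\rfloor$ disjoint copies of the block. Leftover atoms belong to no item, and $V=(1-2/k)gM_0$.

— *Chains:* For $r\in[R]$, $z\in G$ and $i\in[t]$, the *chain* $(r,z,i)$ is the union of the $m$ pieces

$$\big((r,\,j,\,z+jv_i),\ f_i(z)+j\big),\qquad 0\le j<m. \tag{4}$$

— *Items:* Fix a maximal code $W\subseteq[t]^g$ in which distinct words agree in at most $g/R$ positions. For $w\in W$, the item $(r,z,w)$ contains the chain $(r,z,w_\ell)$ in block $\ell$, for every $\ell\in[g]$.

— *Shards:* Machine $r\in[R]$ has a private set $W_r\subseteq W$. It stores the items $(r,z,w)$ with $z\in G$ and $w\in W_r$.

The number of atoms in a block is proportional to the number of *pieces*, which is $O(K)$. It does not grow with the number of chains. Each block thus adds a constant to the load, but adds $\Omega(\ln t)$ to $\ln|W|$.

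**Theorem 5.** *For every $\tau\in(0,1/e)$ there are $R,c,C>0$ with the following property. Let $K\ge C$ and $M\ge CK$, and let the corpus be divided among $R$ machines. Distinguishing rich from flat corpora with probability $2/3$ requires at least*

$$K^{\,cM/(K\ln\ln K)}$$

*bits of communication, in any number of rounds. It also requires this many arbitrary probes, and hence so does beating greedy by $\tau$.*

**Proof sketch** If all machines share a word, its items label nearby hubs consistently and cover almost everything. Conversely, coverage above the greedy curve requires nearby hubs to share labels. A chain runs through all $m$ labels, so it can agree often with its surroundings only if the smoothed label frequencies change along its shift. By Lemma 4, few shifts have this property at any position. When the sets $W_r$ are disjoint, few selected items can use those shifts. The problem therefore encodes multiparty set disjointness on $W$.

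## 4 CONSEQUENCES

**Trade-off between coverage and probes** Let $P_{\rm lift}$ and $P_{\rm any}$ be the least numbers of lifted and arbitrary probes with which one can output, with probability $2/3$, at most $K$ items of coverage at least $(1-\varepsilon)\mathrm{OPT}$.

**Theorem 6.** *For every $\tau\in(0,1/e)$ there are $c,C>0$ with the following property. Suppose that $M\ge CK$ and $C/K\le\varepsilon\le1/e-\tau$, and put $\Lambda=\frac{M}{\varepsilon K}\ln(\varepsilon K)$. Then*

$$c\Lambda\le\ln P_{\rm lift}\le C\Lambda,\qquad \frac{c\Lambda}{\ln\ln(\varepsilon K)}\le\ln P_{\rm any}\le C\Lambda .$$

**Proof sketch** Give most of the atoms to a hard instance with budget $\Theta(\varepsilon K)$. Occupy the remaining budget with items that each match one atom strongly.

**When polynomial cost is possible** Let $K\to\infty$. With lifted probes, greedy can be beaten by a constant at cost $\mathrm{poly}(M)$ if and only if $b=O(1)$. With arbitrary probes, it cannot be beaten at that cost once $b/\log\log K\to\infty$. The earlier bound gave this conclusion only when $b/\log K\to\infty$.

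**Scanning the corpus** The machines in Theorem 5 can simulate a streaming algorithm by passing its memory along. Achieving ratio $1-1/e+\tau$ for maximum coverage in a constant number of passes therefore takes $K^{\Omega(b/\log\log K)}$ bits of memory. Algorithm 1 runs in one pass and stores $K^{O(b)}$ identifiers and scores.

## 5 CONCLUSION

DISCo reaches the greedy guarantee with $K$ probes. Improving that guarantee by a constant through the same index costs as much as enumerating short sub-queries, up to a constant in the exponent. Stronger per-item scorers change this very little. Better guarantees at modest cost must therefore use structure in the data. For example, if each optimal item serves a contiguous span of the query, running Algorithm 1 on the $\binom{M+1}{2}$ spans finds the optimum.

# Appendix

## A LIMITATIONS

**The remaining gap.** For arbitrary probes, our bounds differ by a factor $\log\log K$ in the exponent. This factor comes from the construction of Fischer et al. (2002), and we do not know whether it can be removed.

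**Constants.** The results are asymptotic and worst-case, and the constants depend poorly on $\tau$. They give no useful numerical bound for a 32-word query. The hard items also have up to $3M$ vectors and small similarities. We report no experiments.

**Model.** We count probes and communication, not running time. One machine that holds the whole corpus and optimizes over subsets is outside the model.

## B PROOFS OF TECHNICAL RESULTS

### B.1 PROOF OF PROPOSITION 1

Assign each query atom to an item of an optimal solution that matches it best. Split the atoms of each item into chunks of size $s$, with at most one smaller chunk per item. There are at most $K+M/s\le(1+\varepsilon)K$ chunks.

The recorded score of a chunk is at least its contribution to $\mathrm{OPT}$. The best $K$ chunks, or all of them if there are fewer, thus have total score at least $\mathrm{OPT}/(1+\varepsilon)\ge(1-\varepsilon)\mathrm{OPT}$. The sets chosen in line 4 score at least as much. They are disjoint, so the returned items have coverage at least their total score.

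The number of probes is at most $\sum_{j\le s}\binom Mj\le(eM/s)^s\le(e\varepsilon K)^s$. ∎

### B.2 PROOF OF PROPOSITION 2

Let $\boldsymbol x(\alpha)=(\cos\alpha,\sin\alpha,1)/\sqrt2$ and $\alpha_j=2\pi j/M$. For half-widths $\vartheta_j\in(0,\pi/(2M)]$, the arcs $[\alpha_j-\vartheta_j,\alpha_j+\vartheta_j]$ are disjoint. Define

$$\boldsymbol q_j=\frac{(\cos\alpha_j,\ \sin\alpha_j,\ -\cos\vartheta_j)}{\sqrt{1+\cos^2\vartheta_j}},\qquad X_A=\{\boldsymbol x(\alpha_j\pm\vartheta_j):j\in[M]\}\cup\{\boldsymbol x(\alpha_j):j\in A\}.$$

The product $\boldsymbol q_j^\top\boldsymbol x(\alpha)$ is a positive multiple of $\cos(\alpha-\alpha_j)-\cos\vartheta_j$. It is positive inside arc $j$, zero at its endpoints and negative outside. Its value at the center is continuous in $\vartheta_j$ and tends to zero with $\vartheta_j$. For small $\kappa$, we can therefore make this value equal to $\kappa\omega_j$ for every $j$. This proves the first claim.

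For any $\boldsymbol p$, we can write $\boldsymbol p^\top\boldsymbol x(\alpha)=a\cos(\alpha-\alpha^*)+a'$ with $a\ge0$. If $\alpha^*$ lies outside arc $j$, one endpoint of that arc is at least as close to $\alpha^*$ as the center is. All endpoints belong to every item, and $\alpha^*$ lies in at most one arc. Each term of (2) thus depends on at most one bit $\mathbf 1[j\in A]$. Every function of one bit is affine. ∎

### B.3 PROOF OF THEOREM 3

**The decoys are flat.** Within a cell, $j$ distinct stripes leave uncovered a fraction

$$\binom{k^2-j}{k}\Big/\binom{k^2}{k}\ \ge\ \Big[1-\frac{j}{k^2-k}\Big]_+^k.$$

The right side is convex and nonincreasing in $j$. Any $\lambda K$ decoys use at most a $\lambda/k$ fraction of the cells whole, and on average at most $\lambda k$ stripes per cell. By Jensen's inequality, they cover at most

$$\Big(\frac\lambda k+1-\Big[1-\frac{\lambda}{k-1}\Big]_+^k\Big)V$$

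atoms. As $k\to\infty$, the coefficient tends to $1-e^{-\lambda}$ uniformly on $[0,\ln(2/\tau)]$. For larger $\lambda$, flatness holds because coverage never exceeds $V$. Fix $k$ large enough for flatness. The second corpus is rich, since its gold items cover all $V$ atoms.

**A fixed probe rarely returns gold.** By Proposition 2, a probe ranks sets by $\sum_{j\in A}a_j$ for some real numbers $a_j$. Give each cell the weight $\sum_j[a_j]_+$, summed over its atoms, and sort these weights as $Y_1\ge Y_2\ge\cdots$. Let $H$ consist of the first $p+kg=p(1+k^2)$ cells. There are enough cells when $K\ge2k$.

Each atom lies in $k$ of the $k^2$ stripes of its cell, so some stripe carries at least a $1/k$ fraction of the cell's weight. Take the first $p$ cells and the best stripe of every other cell in $H$, and discard atoms with $a_j<0$. The result is a decoy of score at least

$$\sum_{i\le p}Y_i+g\,Y_{|H|}. \tag{5}$$

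A gold item with at most $p$ cells in $H$ scores at most (5), and decoys win ties.

Any $p+1$ given cells fall in a common group with probability $\prod_{i=1}^p\frac{g-i}{gK-i}\le K^{-p}$. The probe therefore returns a gold item with probability at most

$$2^{p(1+k^2)}K^{-p}\le K^{-p/2},$$

provided $K\ge4^{1+k^2}$.

**Adaptivity.** Fix the coins of an algorithm with $P$ probes, and run it on the flat corpus. This fixes its probes independently of the random partition. If none of them returns gold in the rich corpus, the two runs coincide. Distinguishing with probability $2/3$ thus requires $PK^{-p/2}\ge1/3$.

For large $C$, we have $p\ge1$, and so $p\ge M/\big(2kK\binom{k^2}{k}\big)$. Also $P\ge K^{p/2}/3\ge K^{p/4}$, which gives the theorem. ∎

### B.4 PROOF OF LEMMA 4

Let $n=\lfloor\ln Z/(2\ln\ln Z)\rfloor$. For large $Z$, we have $mn\le\ln Z$, and hence $(mn)^n\le\sqrt Z$. Take

$$G=\mathbb Z_{mn}^n\times\mathbb Z_{\lfloor Z/(mn)^n\rfloor}.$$

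Then $Z-\sqrt Z\le|G|\le Z$. The last factor only adjusts the size. Shifts and noise are zero there, and labelings ignore it.

Put $A=4m^2/\delta^2$, and choose $\beta>0$ with $e^{A\beta}-1=\delta^2/2$. Two random sign vectors have inner product exceeding $\beta n$ in absolute value with probability at most $2e^{-\beta^2n/2}$. By a union bound, there are $t=\lfloor e^{\beta^2n/4}\rfloor$ vectors $v_i\in\{\pm1\}^n$ with $|\langle v_i,v_{i'}\rangle|\le\beta n$ for $i\ne i'$. This value of $t$ has the required size. Define

$$f_i(z)=\Big\lfloor\frac{\langle v_i,z\rangle\bmod mn}{n}\Big\rfloor .$$

Let $\xi\sim\mathcal N(0,\rho^2I_n)$ with $\rho=\delta\sqrt n/2$. Let $\eta$ be the nearest integer vector to $\xi$, and let $\mu$ be its law in $G$.

**Property 1.** This follows from $\langle v_i,v_i\rangle=n$.

**Property 2.** The residue $\langle v_i,z\rangle$ is uniform modulo $mn$. Adding an integer $a$ changes its label with probability at most $|a|/n$. The coordinates of $\eta$ are independent and symmetric, with second moment at most $(\rho+\frac12)^2\le\delta^2n$ for large $n$. Hence $\mathbb E|\langle v_i,\eta\rangle|\le\delta n$, as needed.

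**Property 3.** Fix $h,z,j$, and let $H(\xi)=h(z+\mathrm{round}(\xi))\in[0,1]$. The likelihood ratio of $\mathcal N(jv_i,\rho^2I_n)$ to $\mathcal N(0,\rho^2I_n)$ is

$$\Gamma_i(\xi)=\exp\Big(\frac{j\langle v_i,\xi\rangle}{\rho^2}-\frac{j^2n}{2\rho^2}\Big).$$

Rounding commutes with integer shifts, so

$$\bar h(z+jv_i)-\bar h(z)=\mathbb E[H(\Gamma_i-1)].$$

A Gaussian integral gives

$$\mathbb E[(\Gamma_i-1)(\Gamma_{i'}-1)]=\exp\big(j^2\langle v_i,v_{i'}\rangle/\rho^2\big)-1.$$

This is at most $e^A$ for $i=i'$, and at most $\delta^2/2$ in absolute value otherwise.

Suppose that $a\ge1$ indices have deviation greater than $\delta$, and let $s_i$ be the signs of these deviations. Summing over these indices and applying Cauchy–Schwarz,

$$(\delta a)^2\le\mathbb E\Big(\sum_i s_i(\Gamma_i-1)\Big)^2\le ae^A+a^2\delta^2/2.$$

Thus $a\le D:=2e^A/\delta^2$. ∎

### B.5 PROOF OF THEOREM 5

We use the following theorem of Bar-Yossef et al. (2004). Suppose that $R$ players hold subsets of an $n$-element set. The subsets are promised either to be pairwise disjoint, or to share one common element and be otherwise disjoint. Every randomized blackboard protocol that decides between these cases with probability $2/3$ communicates $\Omega(n/R^2)$ bits.

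**Step 1: the block exists and the code is large.** Sample $M_0$ independent atoms. By Hoeffding's inequality, a fixed set of pieces violates the required accuracy with probability at most $2e^{-2m^2K_0}$. There are $2^{m^2K_0}$ sets of pieces, so a valid block exists.

At most $2^gt^{g-g/R}$ words agree with a given word in more than $g/R$ positions. Maximality gives $|W|\ge(t^{1/R}/2)^g$. For large $C$, we have $g\ge M/(2k^{12}K)$, and therefore

$$\ln|W|=\Omega_k\Big(\frac MK\cdot\frac{\ln K}{\ln\ln K}\Big). \tag{6}$$

**Step 2: a common word gives a rich corpus.** Suppose that $w$ lies in every $W_r$. Select the $K_0$ items $(r,z,w)$. Fix a block $\ell$, and put $i=w_\ell$. By (4) and property 1, every hub $(r,j,z')$ is selected with label $f_i(z')$.

For a random atom, put $\sigma=f_i(y)$ and $s=\phi(\sigma)$. The atom belongs to the piece $(u_s,\sigma)$. This piece is selected if $f_i(y+\eta_s)=f_i(y)$, which has probability at least $1-\delta$ by property 2. Each block is thus covered to a fraction at least $1-\delta-1/k\ge1-2/k$.

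**Step 3: high coverage needs shared labels.** From now on, assume that the sets $W_r$ are pairwise disjoint. Let $S$ consist of $\lambda K_0$ distinct items, and fix a block $\ell$. Let $L(u)\subseteq\mathbb Z_m$ be the labels selected at hub $u$ in this block. Each item contributes $m$ pieces, so $\mathbb E|L(u)|\le\lambda$ for a uniform hub.

A random atom is covered exactly when $\sigma\in L(u_{\phi(\sigma)})$ for some $\sigma$. Say that a *clash* occurs if the lists $L(u_1),\dots,L(u_k)$ are not pairwise disjoint. Given hubs without a clash, the atom is uncovered with probability $(1-1/k)^{\sum_s|L(u_s)|}$. Each $u_s$ is uniform, so Jensen's inequality yields

$$\Pr[\text{covered}]\le1-(1-1/k)^{\lambda k}+\Pr[\text{clash}]. \tag{7}$$

Let $L'(u)=L(u)$ if $|L(u)|\le k^2$, and $L'(u)=\emptyset$ otherwise. By Markov's inequality and a union bound,

$$\Pr[\text{clash}]\le\frac\lambda k+\frac{k^2}2\chi_\ell,\qquad\text{where }\ \chi_\ell=\mathbb E\,|L'(u_1)\cap L'(u_2)|. \tag{8}$$

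**Step 4: only exceptional shifts produce shared labels.** For $\sigma\in\mathbb Z_m$, define

$$p_\sigma(z)=\Pr_{r,j}[\sigma\in L'(r,j,z)],\qquad h_\sigma=\bar p_\sigma.$$

These functions take values in $[0,1]$. Since $\sum_\sigma p_\sigma\le k^2$ pointwise, also $\sum_\sigma\bar h_\sigma\le k^2$ pointwise.

The hubs $u_1,u_2$ are independent given $y$, and $\mu$ is symmetric. Hence

$$\chi_\ell=\sum_\sigma\mathbb E_y\,h_\sigma(y)^2=\sum_\sigma\mathbb E_z\,p_\sigma(z)\bar h_\sigma(z).$$

The last expression is the average, over hubs $u=(r,j,z)$, of $\sum_{\sigma\in L'(u)}\bar h_\sigma(z)$. Every piece counted here belongs to a selected chain, so

$$\chi_\ell\le\frac1{mK_0}\sum_{(r,z,w)\in S}\ \sum_{j=0}^{m-1}\bar h_{f_{w_\ell}(z)+j}\big(z+jv_{w_\ell}\big). \tag{9}$$

Let $I_\ell(z)$ be the set of indices $i$ for which $|\bar h_\sigma(z+jv_i)-\bar h_\sigma(z)|>\delta$ for some $\sigma$ and some $0\le j<m$. By property 3, $|I_\ell(z)|\le m^2D$. Call an item $(r,z,w)$ *exceptional in block $\ell$* if $w_\ell\in I_\ell(z)$, and let $E_\ell$ count such items in $S$.

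In the inner sum of (9), the subscript runs through all of $\mathbb Z_m$ exactly once. For an item that is not exceptional, this sum is therefore at most

$$\sum_\sigma\bar h_\sigma(z)+m\delta\le k^2+m\delta=2m\delta.$$

For an exceptional item, it is at most $m$. Thus

$$\chi_\ell\le2\delta\lambda+E_\ell/K_0. \tag{10}$$

**Step 5: few items are exceptional.** Fix $z$, and let $a_z$ count the items of $S$ with middle coordinate $z$. Their words are distinct, because the sets $W_r$ are disjoint. Let $n_{\ell,i}$ count those with $w_\ell=i$. The agreement bound of the code gives

$$\sum_{\ell,i}n_{\ell,i}^2\le g\,a_z+g\,a_z^2/R.$$

By Cauchy–Schwarz and $m^2D\le\delta^2R$,

$$\frac1g\sum_\ell\sum_{i\in I_\ell(z)}n_{\ell,i}\le\sqrt{m^2D\,(a_z+a_z^2/R)}\le\delta\big(\sqrt{Ra_z}+a_z\big).$$

Now $\sum_za_z=\lambda K_0$, and $\sum_z\sqrt{Ra_z}\le\sqrt{R|G|\lambda K_0}=\sqrt\lambda\,K_0$. Summing over $z$ gives

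$$\frac1g\sum_\ell E_\ell\le\delta(\sqrt\lambda+\lambda)K_0. \tag{11}$$

**Step 6: the corpus is flat.** By (8), (10) and (11), the clash probability averaged over blocks is at most

$$\frac\lambda k+\frac{3\lambda+\sqrt\lambda}{2k}\le\frac{3(1+\lambda)}k.$$

Apply (7) and add the sampling error $1/k$. The number of atoms covered by $S$ is at most

$$\frac{1-(1-1/k)^{\lambda k}+4(1+\lambda)/k}{1-2/k}\;V.$$

Here $|S|/K\le\lambda\le|S|/((1-\delta)K)$. As $k\to\infty$, the coefficient of $V$ tends to $1-e^{-|S|/K}$, uniformly for $|S|/K\le\ln(2/\tau)$. For larger $S$, the flatness threshold exceeds $(1+\tau/2)V$, while coverage is at most $V/(1-2/k)$. A sufficiently large $k$, depending only on $\tau$, therefore makes the corpus flat. This choice also fixes $R$.

**Step 7: communication and probes.** By Steps 2 and 6, distinguishing rich from flat corpora solves the promised disjointness problem on $W$. It needs $\Omega(|W|/R^2)$ bits.

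The machines can simulate a probe algorithm using shared coins. Each machine knows the current scoring function and announces the identifier $(r,z,w)$ of its best item. An identifier determines the item's vectors, so all machines can compute the answer to the probe. This costs $O(R\log(K|W|))$ bits per probe.

By (6), $|W|$ exceeds any fixed power of $\log K$ when $K$ is large. For large $C$, both the communication and the number of probes are thus at least $|W|^{1/2}$. Applying (6) completes the proof. ∎

### B.6 PROOF OF THEOREM 6

The upper bounds follow from Proposition 1.

For the lower bounds, put

$$\varepsilon_0=1/e-\tau,\qquad K'=\lceil\varepsilon K/\varepsilon_0\rceil,\qquad M'=M-(K-K').$$

Then $\varepsilon K\le K'\le K$, $K'=O_\tau(\varepsilon K)$ and $M'\ge M/2$. For large $C$, Theorems 3 and 5 apply with parameters $(M',K')$. Take either hard construction, with its target $V$ and unit weights.

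Add $K-K'$ new atoms of weight $v=V/K'$, and one public singleton item for each. Embed the result by Proposition 2, and measure coverage in units of $\kappa$. A probe to this corpus can be answered by one probe to the old items and a comparison with the public singletons. For a lifted probe, the score on the old items is still affine, which is all that the proof of Theorem 3 uses.

If the old corpus is rich, then $\mathrm{OPT}\ge V+(K-K')v=Kv$.

If it is flat, any $K'$ or fewer old items cover less than $(1-\varepsilon_0)K'v$. It follows that any $j\ge K'$ old items cover less than $(1-\varepsilon_0)jv$. Otherwise, we could assign each covered atom to one item and keep the best $K'$ items, contradicting the previous bound.

Now consider a solution with at most $K$ items, and let $j$ be the larger of $K'$ and its number of old items. It contains at most $K-j$ singletons. Its coverage is therefore less than

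$$(K-j)v+(1-\varepsilon_0)jv\le Kv-\varepsilon_0K'v\le(1-\varepsilon)Kv.$$

A $(1-\varepsilon)$-approximation thus distinguishes the two cases. Since $(M'/K')\ln K'=\Theta_\tau(\Lambda)$ and $\ln\ln K'=\Theta_\tau(\ln\ln(\varepsilon K))$, Theorems 3 and 5 give the stated bounds. ∎
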